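# The sharp instability threshold for bounded one-bit consensus of linear multi-agent systems on Markovian switching trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how unstable linear agents may be if they must stay together using one-bit signals on randomly switching links. The agents are driven by Gaussian noise and do not measure their own states. Each active link delivers one bit, which compares a noisy scalar linear compression of a relative state with a threshold. The goal is bounded mean square disagreement. We introduce an explicit index, the maximum of finitely many weighted spectral radii.

Consider an undirected network whose union graph is a tree, with fixed thresholds and a minimum-phase compression of relative degree one. The goal is achievable if every edge has index below one, and no controller achieves it if some edge has index above one. With adjustable thresholds, we obtain necessary and sufficient conditions on directed acyclic networks, and on arbitrary networks in which one bit per step is heard by all agents. The index contains resonance terms, which can lower the threshold when a ratio of eigenvalues is a root of unity.

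**Index Terms:** consensus, one-bit data rate, communication noise, unstable linear MASs, Markovian switching topologies

## I. Introduction

### A. Background and motivation

An, Wang, Zhao and Zhang [1] proposed a very economical protocol for multi-agent systems (MASs). A state vector is compressed to a scalar by a fixed linear map, and a neighbor learns only whether a noisy version of that scalar exceeds a threshold. They report mean square consensus for all controllable agents, including unstable ones, under fixed and Markovian switching topologies.

Their controller first uses each agent's exact state to make the agent neutrally stable. The unstable modes are thus removed by local feedback, and the bits only have to align one slowly varying scalar. This leaves open how much instability the bits themselves can overcome, which is the relevant question when agents sense only one another.

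Three features make the question difficult. The bit cannot be directed at a chosen mode, because the compression is fixed. Second moments are governed by rare link outages, so average bit rates do not settle the matter. Finally, an undirected edge produces two bits, and it is unclear what the second is worth.

### B. Related literature

Consensus under noisy binary-valued communications was studied for first-order agents in [2], [3], and for controllable agents in [1]. You and Xie [4] treat unstable agents using dynamic encoders.

For one plant, Nair and Evans [5] found the minimum data rate for mean square stabilization. Kostina et al. [6] found the minimum size of a fixed alphabet. Minero et al. [7], [8] studied independent and Markovian rate processes. Their conditions are exact for scalar plants and match only in special cases for vector plants. In these works the encoder observes the state or can reconstruct it from stored measurements.

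A comparator acting on the current scalar output has neither ability. This is the setting of the sign-of-innovations filter [9], whose analysis uses a Gaussian approximation. Sukhavasi and Hassibi [10] showed that the approximation is generally invalid, and noted the lack of estimators with provable error bounds for partially observed states. Okano and Ishii [11] quantize the scalar output of an uncertain plant over a lossy channel, with conditions that match for first-order plants. For unquantized outputs with independent losses, Park and Sahai [12] showed that eigenvalues whose ratios are roots of unity change the critical loss probability.

Our proofs borrow three ideas:

- Tracking volumes of every dimension in a search with prescribed directions comes from Paes Leme and Schneider [13].
- Weighting exterior powers with exponents quadratic in the dimension follows Eskin, Margulis and Mozes [14].
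- Zooming is due to Brockett and Liberzon [15], and a large zoom-out factor is used for moment bounds in [6].

### C. Main contribution

- We identify the index $\beta$ that governs mean square estimation of a linear system from threshold tests on Markovian switching scalar outputs. Under nondegenerate Gaussian process noise and an ergodic switching chain, bounded error is possible if and only if $\beta<1$ (Lemmas 2 and 3). No assumption is made on the eigenvalues or the Jordan structure.
- For fixed thresholds and the compressions used in [1], we give a distributed controller and a necessary condition for undirected networks. They match on trees, except at $\beta=1$ (Theorem 1). In particular, the second bit on an edge does not move the threshold.
- For adjustable thresholds, we give necessary and sufficient conditions, including the boundary case. They cover directed acyclic networks and arbitrary networks with one public bit per step (Theorems 2 and 3).
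- For a detectable pair without eigenvalue resonance, a comparator attains the bound that applies to all encoders. With resonance, the threshold can drop discontinuously (Lemma 4 and Example 1).

Section II formulates the problem and Section III gives the algorithm. Sections IV and V treat fixed and adjustable thresholds. Section VI evaluates examples and Section VII concludes.

## II. Preliminaries and problem formulation

### A. Basic concept

Let $\mathbb B$ be the closed Euclidean unit ball, $\pi_k$ the projection onto the first $k$ coordinates, $\rho(\cdot)$ the spectral radius, and $\top$ the transpose. The Mahler measure of $A$ is $\mathcal M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$.

The product of the $k$ largest singular values of $S$ is $\omega_k(S)=\|\wedge^kS\|$, with $\omega_0=1$. For a subspace $V$, $\det(M|V)\ge0$ is the factor by which $M$ scales volume on $V$, with $\det(M|\{0\})=1$.

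We use three known results.

**(F1)** (John [16].) The largest ellipsoid $y_0+R\mathbb B$ in a nonempty compact convex set $Y\subset\mathbb R^n$, taken within its affine hull, satisfies $Y\subseteq y_0+nR\mathbb B$. We call $R$ a John matrix of $Y$.

**(F2)** (Schmidt [17].) Let $z_j$ be nonzero complex numbers, no ratio of two of which is a root of unity. Let $P_j$ be nonzero polynomials with $\sum_j(1+\deg P_j)\le n$. Then $\sum_jP_j(t)z_j^t$ has at most $c(n)$ integer zeros.

**(F3)** (Entropy power; see [5].) For a $k$-dimensional $X$ with conditional differential entropy $\mathsf h(X|Y)$, put $\mathcal N(X|Y)=e^{2\mathsf h(X|Y)/k}/(2\pi e)$. Then $E\|X-f(Y)\|^2\ge k\mathcal N(X|Y)$. If $w\sim N(0,\sigma^2I_k)$ is independent of $(X,Y)$, then $\mathcal N(X+w|Y)\ge\mathcal N(X|Y)+\sigma^2$.

### B. Graph theory

The topology at time $t$ is $G_{m(t)}$, where $m(t)$ is a Markov chain on $\{1,\dots,h\}$ with transition matrix $P$. Expectation given $m(0)=\mu$ is written $E_\mu$. In mode $\mu$, agent $i$ receives from the set $N_i^\mu$.

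The network is *undirected* if $j\in N_i^\mu$ implies $i\in N_j^\mu$. It is *directed acyclic* if the agents can be numbered so that $N_i^\mu\subseteq\{1,\dots,i-1\}$ for all $i$ and $\mu$.

### C. Problem formulation

Consider $N\ge2$ agents
$$x_i(t+1)=Ax_i(t)+Bu_i(t)+w_i(t),\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R$ and unknown deterministic initial states. For each $j\in N_i^{m(t)}$, agent $i$ receives
$$s_{ij}(t)=\mathbb 1\{K(x_j(t)-x_i(t))+d_{ij}(t)\le c_{ij}\},\tag{2}$$
where the compression $K$ is a fixed row vector.

The input $u_i(t)$ may depend only on the bits and neighbor sets of agent $i$ up to time $t$. Thresholds are *fixed* if the $c_{ij}$ are constants. They are *adjustable* if agent $i$ chooses $c_{ij}(t)$ from its earlier bits and its neighbor sets up to time $t$.

**Assumption 1.** The pair $(A,B)$ is controllable.

**Assumption 2.** The chain is irreducible and aperiodic. The noises $w_i(t)$ and $d_{ij}(t)$ are centered Gaussian, with time-invariant positive definite covariances. They are independent of one another, across time, and of the chain.

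**Assumption 3** (fixed thresholds only). $KB=1$ and $\rho((I-BK)A)<1$.

**Definition 1.** A controller achieves *bounded consensus* if, for all initial states and all $i$,
$$\sup_tE\|x_i(t)-\bar x(t)\|^2<\infty,\qquad \bar x=\frac1N\sum_jx_j.$$

**Remark 1.** Every compression allowed by [1, Assumption 4] satisfies Assumption 3. In Brunovsky form with $K=[b_1,\dots,b_{n-1},1]$, the characteristic polynomial of $(I-BK)A$ is $s(s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1)$.

The model differs from [1] by its process noise and its purely relative information. Process noise rules out vanishing disagreement. Relative information prevents the agents from stabilizing themselves without communicating. If agent $i$ does know its state, (2) is the comparator of [1] with threshold $c_{ij}+Kx_i(t)$.

*Problem:* Determine when bounded consensus is achievable.

### D. An auxiliary system and its index

Consider
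$$\xi(t+1)=A\xi(t)+w(t),\tag{3}$$
and attach to each mode a row $K_\mu$ and an integer $\ell_\mu\ge1$. At time $t$, an observer chooses $\ell_{m(t)}-1$ thresholds, which divide $\mathbb R$ into $\ell_{m(t)}$ closed intervals. It receives as its *answer* one of these intervals, $I$, satisfying
$$\operatorname{dist}(K_{m(t)}\xi(t),I)\le v(t),\tag{4}$$
where $v(t)\ge0$ is an unknown error.

Choose $q\ge1$ such that $(\lambda/\lambda')^q=1$ whenever $\lambda,\lambda'$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. Call $A$ *nonresonant* if $q=1$ is allowed. For $Z\subseteq\mathbb Z_q\times\{1,\dots,h\}$, define
$$W_Z=\{x:\ K_\mu A^tx=0\text{ whenever }t\ge n\text{ and }(t\bmod q,\mu)\in Z\}.$$
This subspace is $A^q$-invariant. For $1\le k\le\dim W_Z$, let $D_{Z,k}$ be the product of the $k$ largest eigenvalue moduli of $A^q|_{W_Z}$.

For $p\ge2$, let $\Delta_r$ be diagonal, with $\mu$th entry $1$ if $(r,\mu)\in Z$ and $\ell_\mu^{-p/k}$ otherwise. Put
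$$\Pi_{Z,k}=(\Delta_0P)\cdots(\Delta_{q-1}P),\qquad
\boxed{\ \beta_p=\max_{Z,k}\ D_{Z,k}^{\,p/k}\,\rho(\Pi_{Z,k}).\ }\tag{5}$$
The number $\beta_p$ is continuous in $p$. The *index* is $\beta=\beta_2$. When all $K_\mu=K$, we write it as $\beta(\ell)$.

Each term in (5) describes a $k$-dimensional error that is invisible at the times listed in $Z$. It compares the growth of that error with the information received at the other times.

## III. Algorithm design

The algorithm repeats a finite search, rescaled to the current uncertainty. A *search rule of length $T$* queries the numbers $K_{\mu_\tau}A^\tau y$, $0\le\tau<T$, for an unknown vector $y$. Its thresholds depend only on the earlier answers and on the pairs $(K_{\mu_s},\ell_{\mu_s})$, $s\le\tau$. For a run with answers $I_\tau$, define the convex set
$$\mathcal C^\delta=\{y:\operatorname{dist}(K_{\mu_\tau}A^\tau y,I_\tau)\le\delta\text{ for all }\tau<T\}.$$

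**Lemma 1.** Suppose $\beta_p<1$. There are $T$, $\delta>0$, a search rule of length $T$, and a positive function $\Gamma$ of the sequence of pairs, such that $\max_\mu E_\mu\Gamma^p\le1/4$ and every run satisfies
$$\operatorname{diam}A^T(\mathcal C^{2\delta}\cap2\mathbb B)\le\Gamma/2.$$

*Proof.* See Appendix II-A. ∎

Agent 1 uses $u_1=0$. Each agent $i\ge2$ records the effect of its inputs by $\zeta_i(t+1)=A\zeta_i(t)+Bu_i(t)$. Then $\xi_i=x_1-x_i+\zeta_i$ obeys (3) with $w=w_1-w_i$, and
$$K(x_j-x_i)=K\xi_i-K\zeta_i+K(x_j-x_1).\tag{6}$$
The agent's own motion therefore sets a threshold for $K\xi_i$.

Put $\ell^i_\mu=2$ if $i$ has a neighbor $j<i$ in mode $\mu$, and $\ell^i_\mu=1$ otherwise.

---

**Algorithm 1**

**Initiation:** Take a search rule from Lemma 1 and a large $H>1$. Set $\hat\xi_0=0$ and $r_0=1$.

**Step 1: Estimation.** At time $t=bT+\tau$, $0\le\tau<T$, put $\hat\xi(t)=A^\tau\hat\xi_b$. For each threshold $\theta$ of the search rule, use the threshold $K_{m(t)}\hat\xi(t)+r_b\theta$. At the end of the frame, update as follows.

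- If $\mathcal C^\delta\cap\mathbb B\ne\emptyset$, take a point $y_0$ in it, and set $\hat\xi_{b+1}=A^T(\hat\xi_b+r_by_0)$ and $r_{b+1}=\max\{1,\Gamma r_b\}$.
- Otherwise, set $\hat\xi_{b+1}=A^T\hat\xi_b$ and $r_{b+1}=Hr_b$.

**Step 2: Controller.** Agent $i\ge2$ runs Step 1 for $\xi_i$, with $K_\mu=K$ and $\ell=\ell^i$. Let $\theta_i(t)$ be the threshold prescribed at time $t$ if a neighbor $j<i$ is present. It is known at time $t-1$. Set
$$\zeta_i(0)=B\theta_i(0),\qquad u_i(t)=\theta_i(t+1)-KA\zeta_i(t).$$
Use the lowest-numbered present neighbor $j<i$. The answer is $(-\infty,\theta_i(t)]$ if $s_{ij}(t)=1$, and $[\theta_i(t),\infty)$ otherwise. If there is no such neighbor, the answer is $\mathbb R$.

---

**Remark 2.** No bits are reserved for detecting overflow, and no bound on the initial states is needed. The search rule is a finite decision tree, but we make no claim that it is small.

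## IV. Main results

### A. Properties of the estimates

**Lemma 2.** Let $2\le p<p'$ and $\beta_p<1$. Suppose $\xi(0)$ is deterministic and $\sup_tE[\|w(t)\|^{p'}+v(t)^{p'}]<\infty$. Suppose $m(t)$ is Markov with respect to a filtration to which $\xi(t)$ and the answers are adapted. For large $H$, Step 1 gives
$$\sup_tE\big[\|\xi(t)-\hat\xi(t)\|^p+r_{\lfloor t/T\rfloor}^p\big]<\infty.$$

*Proof.* See Appendix II-B. ∎

**Lemma 3.** Let $w(t)$ in (3) be i.i.d. nondegenerate Gaussian. Let $\mathcal G$ be a $\sigma$-field, independent of $w$, that contains $\xi(0)$ and the whole chain. Suppose the data are
$$o(t)=f_t(K_{m(t)}\xi(t)),$$
where the function $f_t$ and the estimate $\hat\xi(t)$ are determined by $\mathcal G$ and the earlier data. Then $\sup_tE\|\xi(t)-\hat\xi(t)\|^2=\infty$ in each of the following cases.

i) $\beta\ge1$, and $f_t$ takes at most $\ell_{m(t)}$ values.

ii) $\beta>1$, and $f_t$ is locally constant outside $\ell_{m(t)}-1$ closed intervals of length at most $2v(t)$. Here the $v(t)$ are finite, i.i.d., $\mathcal G$-measurable and independent of the chain.

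*Proof.* See Appendix III. ∎

In case ii), the observer may learn the output exactly whenever it falls in one of these intervals.

The index simplifies in two cases. Order the eigenvalues of $A$ by decreasing modulus, and put
$$\beta^0(\ell)=\max_{1\le k\le n}|\lambda_1\cdots\lambda_k|^{2/k}\,\rho\big(\operatorname{diag}(\ell_\mu^{-2/k})P\big).$$

**Lemma 4.** Let $(A,K)$ be detectable.

i) If $A$ is nonresonant, then $\beta(\ell)-1$ and $\beta^0(\ell)-1$ have the same sign.

ii) If $h=1$ and $\ell\ge2$, then $\mathcal M(A)<\ell$ implies $\beta<1$, and $\mathcal M(A)>\ell$ implies $\beta>1$.

*Proof.* If every residue occurs in $Z$, then $A^nW_Z$ lies in the unobservable subspace. The corresponding terms of (5) are therefore below one. For $q=1$, only $Z=\emptyset$ remains, which proves i).

For ii), regard $Z$ as a subset of $\mathbb Z_q$. The terms of (5) are $(D_{Z,k}\ell^{-(q-|Z|)})^{2/k}$, so $Z=\emptyset$ gives the second implication.

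Let $F$ be the spectral subspace of $A$ for the eigenvalues of one modulus greater than one. Let $f(Z)$ be the codimension of $W_Z\cap F$ in $F$. It is the dimension of a sum of spaces of functionals, hence submodular, so
$$f(Z)\ge\sum_{r\in Z}\big[f(\{0,\dots,r\})-f(\{0,\dots,r-1\})\big].$$
Since $A$ maps $W_{Z+1}\cap F$ injectively into $W_Z\cap F$, the function $f$ is invariant under cyclic shifts. Detectability gives $f(\mathbb Z_q)=\dim F$. Averaging over the shifts of $Z$ yields $f(Z)\ge(|Z|/q)\dim F$. Consequently $D_{Z,k}\le\mathcal M(A)^{q-|Z|}$, which proves the first implication. ∎

**Remark 3.** For $Z=\emptyset$, the proof of Lemma 3 i) uses only the number of possible messages. Thus $\beta^0<1$, a condition of the type obtained in [7], [8], is necessary for every causal encoder with alphabet sizes $\ell_\mu$. By Lemmas 2 and 4, comparators attain this bound for every detectable nonresonant pair.

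### B. Consensus of the original states

For a nonempty proper set $\mathcal S$ of agents, let $\ell^{\mathcal S}_\mu$ be one plus the number of undirected edges of $G_\mu$ between $\mathcal S$ and its complement. For an edge $e$, let $\ell^e_\mu=2$ if $e$ belongs to $G_\mu$, and $\ell^e_\mu=1$ otherwise.

**Theorem 1.** Under Assumptions 1–3, consider an undirected network with arbitrary fixed thresholds.

i) If the agents can be numbered so that $\beta(\ell^i)<1$ for all $i\ge2$, then Algorithm 1, with suitable parameters, achieves bounded consensus.

ii) If $\beta(\ell^{\mathcal S})>1$ for some $\mathcal S$, then no controller achieves bounded consensus, even if every agent has access to all bits.

iii) Suppose the union graph is a tree. Bounded consensus is achievable if $\max_e\beta(\ell^e)<1$, and impossible if $\max_e\beta(\ell^e)>1$.

*Proof.* i) By continuity, choose $p_1>\dots>p_N=2$ with $\beta_{p_i}(\ell^i)<1$ for $i\ge2$. Agent $i$ uses $(p,p')=(p_i,p_{i-1})$. We show by induction that $e_i=x_i-x_1$ is bounded in $L^{p_i}$. This is trivial for $i=1$.

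Since $KB=1$, the controller gives $K\zeta_i(t)=\theta_i(t)$. By (6), the answers satisfy (4) with
$$v(t)=\max_{j<i}|Ke_j(t)+d_{ij}(t)-c_{ij}|,$$
which is bounded in $L^{p_{i-1}}$. Apply Lemma 2 with the filtration generated by all noises and $m(0),\dots,m(t)$. The search rule has finitely many thresholds, so $|\theta_i(t)-K\hat\xi_i(t)|\le Cr_{\lfloor t/T\rfloor}$. Hence $Ke_i=\theta_i-K\xi_i$ is bounded in $L^{p_i}$.

As $(I-BK)B=0$,
$$e_i(t+1)=(I-BK)\big(Ae_i(t)+w_i(t)-w_1(t)\big)+BKe_i(t+1).$$
By Assumption 3, this is a stable system with input bounded in $L^{p_i}$. The induction is complete.

ii) For small $\sigma>0$, we can write $w_j=w+w_j^\circ$ for all $j\in\mathcal S$, where $w(t)\sim N(0,\sigma^2I)$ is i.i.d. and independent of all the $w_j^\circ$. Let $\mathcal G$ be generated by all the randomness except $w$. Let $\xi$ solve (3) with $\xi(0)=0$. Then
$$x_j=x_j^\circ+\xi\quad(j\in\mathcal S),\qquad x_i=x_i^\circ\quad(i\notin\mathcal S),$$
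where each $x^\circ(t)$ is determined by $\mathcal G$ and the earlier bits.

Given this information, only the bits on crossing edges depend on $\xi(t)$. For such an edge, put $\theta=K(x_i^\circ-x_j^\circ)$. Its two bits are
$$\mathbb 1\{K\xi-\theta+d_{ij}\le c_{ij}\},\qquad \mathbb 1\{\theta-K\xi+d_{ji}\le c_{ji}\}.$$
Both are locally constant in $K\xi$ outside $[\theta-v,\theta+v]$, where $v(t)=\max_{i,j}(|d_{ij}(t)|+|c_{ij}|)$. Apply Lemma 3 ii) to the estimate $\hat\xi=x_i^\circ-x_j^\circ$, for any fixed $j\in\mathcal S$ and $i\notin\mathcal S$. Its error is $x_j-x_i$.

iii) Number the tree so that parents precede children. Then $\ell^i=\ell^e$ for the edge $e$ joining $i$ to its parent, and i) applies. Each edge of a tree is itself a cut, so ii) applies as well. ∎

**Remark 4.** Assumption 3 implies detectability, because an eigenvector of $A$ annihilated by $K$ is an eigenvector of $(I-BK)A$ with the same eigenvalue. By Lemma 4 ii), $\mathcal M(A)<2$ suffices on every fixed connected graph, and $\mathcal M(A)\le2$ is necessary if the graph has a bridge.

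## V. Consensus of the MAS with adjustable thresholds

Assumption 3 is now dropped. Fix $K_1$ with $\rho(A+BK_1)<1$.

**Theorem 2.** Under Assumptions 1–2, consider a directed acyclic network with adjustable thresholds. Bounded consensus is achievable if and only if
$$\beta\big((1+|N_i^\mu|)_{\mu=1}^h\big)<1\qquad\text{for every }i\ge2.$$

*Proof.* For sufficiency, set $\zeta_i(0)=0$. Let Step 1 prescribe thresholds $\theta^1\le\dots\le\theta^d$ for $\xi_i$, where $d=|N_i^{m(t)}|$. Agent $i$ sets $c_{ij}(t)=\theta^k-K\zeta_i(t)$ on its $k$th link. If $a$ of the bits are zero, it takes $[\theta^a,\theta^{a+1}]$ as the answer, with $\theta^0=-\infty$ and $\theta^{d+1}=\infty$.

Put $v=\max_{j<i}|Ke_j+d_{ij}|$. If $K\xi_i>\theta^{a+1}+v$, at least $a+1$ bits would be zero. If $K\xi_i<\theta^a-v$, at most $a-1$ would be zero. Thus (4) holds. With $u_i=K_1(\zeta_i-\hat\xi_i)$,
$$e_i(t+1)=(A+BK_1)e_i(t)+BK_1(\xi_i(t)-\hat\xi_i(t))+w_i(t)-w_1(t),$$
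and the induction in Theorem 1 i) applies.

For necessity, note that agents after $i$ do not influence agents $1,\dots,i$. Apply the decomposition in Theorem 1 ii) to these agents, with $\mathcal S=\{i\}$. The bits of agent $i$ are monotone functions of the same scalar $K\xi(t)$, so together they take at most $1+|N_i^{m(t)}|$ values. Lemma 3 i) completes the proof. ∎

Next let the union graph be arbitrary. Suppose each mode $\mu$ activates one link, on which agent $i_\mu$ receives from $j_\mu$, and that all agents hear the mode and the bit. Let $\mathbf e_1=0$, and let $\mathbf e_2,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N-1}$. Let $\bar\beta$ be the index (5) for the matrix $I_{N-1}\otimes A$, with
$$K_\mu=(\mathbf e_{j_\mu}-\mathbf e_{i_\mu})^\top\otimes K,\qquad\ell_\mu=2.$$

**Theorem 3.** Under Assumptions 1–2, with one public bit per step and adjustable thresholds, bounded consensus is achievable if and only if $\bar\beta<1$.

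*Proof.* Write $(x_i-x_1)_{i\ge2}=\xi+\zeta$, where $\zeta$ is the accumulated effect of the inputs and is known to all agents. Then $\xi$ obeys (3) for $I_{N-1}\otimes A$, with nondegenerate Gaussian noise. Necessity follows from Lemma 3 i) with $\hat\xi=-\zeta$.

For sufficiency, all agents run the same copy of Step 1. A threshold $\theta$ is implemented by $c_{ij}(t)=\theta+K_{m(t)}\zeta(t)$. Take $u_1=0$ and $u_i=K_1(\hat\xi+\zeta)_i$. By Lemma 2, each $x_i-x_1$ obeys a stable system with input bounded in $L^2$. ∎

For scalar agents with $A,K\ne0$, the space $W_Z$ consists of the relative states that are constant on the components formed by the links in $Z$. Hence
$$\bar\beta=A^2\max_{\mathcal P}\rho\Big(\operatorname{diag}\big(4^{-\chi_{\mathcal P}(\mu)/(|\mathcal P|-1)}\big)P\Big).\tag{7}$$
Here $\mathcal P$ ranges over partitions of the agents into at least two classes, and $\chi_{\mathcal P}(\mu)$ indicates that the link of mode $\mu$ joins different classes.

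## VI. Numerical examples

**Example 1.** Consider a tree with i.i.d. modes, in which each edge is present with probability $1/2$. Let
$$A=\begin{bmatrix}0&1\\-a^2&2a\cos\varphi\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=[0,\ 1].$$
Assumption 3 holds.

If $\varphi/\pi$ is irrational, then $\beta=a^2\max\{5/8,3/4\}$. The threshold is $a^2=4/3$.

If $\varphi=\pi/2$, then $q=2$ and $\ker K$ is invisible at even times. Now $\beta=a^4\max\{25/64,\,9/16,\,5/8\}$, and the threshold drops to $a^2=\sqrt{8/5}\approx1.265$. Without link failures, the threshold is $a^2=2$ in both cases.

**Example 2.** Three scalar agents activate one edge of a triangle per step, uniformly and independently. With public bits and adjustable thresholds, (7) gives the condition $A^2<2$. Algorithm 1 on a spanning tree works for $A^2<4/3$.

## VII. Conclusion

The index (5) gives the instability threshold for bounded one-bit consensus in three settings: undirected trees with fixed thresholds under Assumption 3, directed acyclic networks with adjustable thresholds, and networks with adjustable thresholds and one public bit per step.

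Two cases are not settled. One is the boundary $\beta=1$ on undirected trees. The other is the exact threshold for graphs with cycles and private bits, where the conditions in Theorem 1 i) and ii) need not coincide.

## Appendix I. Two auxiliary lemmas

Let $L=qJ$ and $\bar\ell=\max_\mu\ell_\mu$. Constants $C$ do not depend on $L$, and constants $C_n$ depend only on $n$. Both may change from line to line.

For a mode path $(\mu_0,\dots,\mu_{L-1})$, put $\phi_\tau=K_{\mu_\tau}A^\tau$ and
$$n_Z=\prod_{\tau:\,(\tau\bmod q,\mu_\tau)\notin Z}\ell_{\mu_\tau},\qquad g_{Z,k}=\big(D_{Z,k}^J/n_Z\big)^{1/k},\qquad g=\max_{Z,k}g_{Z,k}.$$
Adding $(r,\mu')$ to a set $Z$ that contains $(r,\mu)$ does not change $W_Z$ if $K_\mu=K_{\mu'}$. Hence $g$ depends on the path only through the pairs $(K_{\mu_\tau},\ell_{\mu_\tau})$. Also,
$$E_\mu\big[n_Z^{-p/k}\,\mathbb 1\{m(L)=\mu'\}\big]=(\Pi_{Z,k}^J)_{\mu\mu'}\asymp\rho(\Pi_{Z,k})^J\tag{A1}$$
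for large $J$, because $\Pi_{Z,k}$ is primitive. In particular,
$$E_\mu g^p\le C\beta_p^J.\tag{A2}$$

For a subspace $V$ and $\kappa\ge0$, define
$$\Psi_\kappa(V)=\det(A^L|V)\prod_{\tau:\,\|\phi_\tau|_V\|>\kappa}\ell_{\mu_\tau}^{-1}.$$

**Lemma 5.** For all large $L$ and every $\varepsilon>0$, there is $\kappa>0$ such that
$$\Psi_\kappa(V)\le(L^Cg+\varepsilon)^{\dim V}$$
for all paths and all subspaces $V$.

*Proof.* Let $k=\dim V\ge1$, and let $Z$ be the largest set with $V\subseteq W_Z$. The spectral radius of $\wedge^k(A^q|_{W_Z})$ is $D_{Z,k}$. Thus $\det(A^L|V)\le L^CD_{Z,k}^J$ for large $L$.

If $(r,\mu)\notin Z$, some $x\in V$ makes the sequence $K_\mu A^{r+qj}x$, $r+qj\ge n$, not identically zero. It is an exponential polynomial in $j$ whose distinct bases $\lambda^q$ have no root-of-unity ratio. By (F2), $K_\mu A^\tau|_V$ vanishes for at most $n+c(n)$ times $\tau\equiv r\pmod q$. Therefore $\Psi_0(V)\le(L^Cg)^k$.

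Suppose the lemma fails for $\kappa_i\to0$ and subspaces $V_i$. Pass to a subsequence along which the path, the dimension $k$ and the set $\{\tau:\|\phi_\tau|_{V_i}\|>\kappa_i\}$ are constant, and $V_i\to V$. The functionals outside that set vanish on $V$. Hence $\Psi_0(V)\ge(L^Cg+\varepsilon)^k$, a contradiction. ∎

For $0<\alpha<1$ and a square matrix $S$ of order at most $n$, define
$$\Lambda(S)=\max_{k\ge1}\alpha^{-2nk}\omega_k(S)^{1/k}\ \ge\ \|S\|.$$
Call $k$ *active* if its term is at least $\alpha\Lambda(S)$.

**Lemma 6.** Let $\Sigma\ne0$ be diagonal with entries $\sigma_1\ge\sigma_2\ge\dots\ge0$, continued by zero. Every active $k$ satisfies $\sigma_{k+1}\le\alpha^n\sigma_k$. Moreover,
$$\Lambda(X\Sigma Y)\le\Lambda(\Sigma)\Big[\max_{k\text{ active}}\big(\omega_k(X\pi_k^\top)\,\omega_k(\pi_kY)\big)^{1/k}+\alpha\|X\|\|Y\|\Big].$$

*Proof.* Normalize $\Lambda(\Sigma)=1$, so that $\omega_j\le\alpha^{2nj^2}$ for all $j$. For active $k$,
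$$\frac{\sigma_{k+1}}{\sigma_k}=\frac{\omega_{k+1}\omega_{k-1}}{\omega_k^2}\le\alpha^{4n-2k}\le\alpha^n.$$
The diagonal matrix $\wedge^k\Sigma$ therefore has leading entry $\omega_k$, and all its other entries are at most $\alpha^n\omega_k$. Splitting off the leading entry gives
$$\omega_k(X\Sigma Y)\le\omega_k(\Sigma)\big[\omega_k(X\pi_k^\top)\,\omega_k(\pi_kY)+\alpha^n\|X\|^k\|Y\|^k\big].$$
For inactive $k$, use $\omega_k(X\Sigma Y)\le\|X\|^k\|Y\|^k\omega_k(\Sigma)$. Taking $k$th roots proves the claim. ∎

## Appendix II. The proofs about the estimates

### A. The proof of Lemma 1

*Step 1: the thresholds in a block of length $L$.* Suppose the unknown lies in the ellipsoid $z+O\Sigma\mathbb B$, with $O$ orthogonal and $\Sigma$ as in Lemma 6. The case $\Sigma=0$ is trivial. Write the unknown as $z+O\Sigma y$, and start from $Y_0=[-1,1]^n$. Let $0<\eta<1/2$.

If $\phi_\tau O\Sigma=0$, choose any thresholds, and put $k_\tau=\infty$ and $Y_{\tau+1}=Y_\tau$. Otherwise, normalize this row to a unit vector $f_\tau$, so that the query concerns $f_\tau y$. Let $k_\tau$ be the least $k$ with $\sum_{j>k}|f_{\tau j}|\le\eta$. Let $\tilde f_\tau$ be $f_\tau$ with those entries set to zero.

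Define weights and a potential by
$$a_k(\tau)=\prod_{s<\tau:\,k_s\le k}\ell_{\mu_s},\qquad\Phi_\tau=\sum_{k=1}^na_k(\tau)\operatorname{vol}_k(\pi_kY_\tau).$$
The measure
$$I\longmapsto\sum_{k\ge k_\tau}a_k(\tau)\operatorname{vol}_k\{y\in\pi_kY_\tau:\tilde f_\tau y\in I\}$$
is finite, atomless and compactly supported. Choose thresholds for $f_\tau y$ that divide $\mathbb R$ into $\ell_{\mu_\tau}$ intervals of equal measure. After the answer $I$, put
$$Y_{\tau+1}=\{y\in Y_\tau:\operatorname{dist}(\tilde f_\tau y,I)\le\eta\}.$$
This set contains every point of $Y_\tau$ consistent with the answer.

The terms of $\Phi$ with $k<k_\tau$ do not increase. For the remaining terms, the equal division cancels the factor $\ell_{\mu_\tau}$ in the weights, apart from two slabs of width at most $2\eta$. Thus $\Phi_{\tau+1}\le\Phi_\tau+C_n\bar\ell^L\eta$. For small $\eta$, every run satisfies
$$\operatorname{vol}_k(\pi_kY_L)\le C_n/a_k(L)\qquad\text{for all }k.\tag{B1}$$

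*Step 2: contraction over the block.* Let $R$ be a John matrix of $Y_L$, or $R=0$ if $Y_L$ is empty. Then $\|R\|\le\sqrt n$, and (B1) gives $\omega_k(\pi_kR)\le C_n/a_k(L)$. The images under $A^L$ of all consistent points lie in an ellipsoid with matrix $S'=nA^LO\Sigma R$.

Take $\kappa$ from Lemma 5. Choose $\alpha$ so small that $\alpha\|A^L\|\le\varepsilon$ and $n\alpha\|\phi_\tau\|\le\eta\kappa$ for all paths and all $\tau$.

Let $k$ be active, and let $V_k$ be spanned by the first $k$ columns of $O$. If $\|\phi_\tau|_{V_k}\|>\kappa$, then $\|\phi_\tau O\Sigma\|\ge\kappa\sigma_k$. The entries of this row beyond the $k$th have absolute sum at most $n\alpha\sigma_k\|\phi_\tau\|$. Hence $k_\tau\le k$. It follows that
$$\omega_k(A^LO\pi_k^\top)\,\omega_k(\pi_kR)\le C_n\frac{\det(A^L|V_k)}{a_k(L)}\le C_n\Psi_\kappa(V_k).$$
Lemmas 5 and 6 now give
$$\Lambda(S')\le\gamma\Lambda(\Sigma),\qquad\gamma=C_n(L^Cg+\varepsilon).$$

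*Step 3: concatenation.* By (A2), choose $L$ large and then $\varepsilon$ small so that $\max_\mu E_\mu\gamma^p\le1/2$. This fixes $\eta$, $\kappa$ and $\alpha$.

Run $J'$ blocks, starting from $2\mathbb B$. Put $T=J'L$ and $\Gamma=6\Lambda(2I)\gamma_1\cdots\gamma_{J'}$. Then
$$\operatorname{diam}A^T(\mathcal C^0\cap2\mathbb B)\le\Gamma/3.$$
The Markov property gives $E_\mu\Gamma^p\le(6\Lambda(2I))^p2^{-J'}$, which is at most $1/4$ for large $J'$.

There are finitely many runs. For each, the compact sets $\mathcal C^{2\delta}\cap2\mathbb B$ decrease to $\mathcal C^0\cap2\mathbb B$ as $\delta\downarrow0$. A sufficiently small $\delta$ therefore works for all runs. ∎

### B. The proof of Lemma 2

Write $e=\xi(bT)-\hat\xi_b$ and $r=r_b$, and let $e',r'$ denote their values in the next frame. Put
$$\nu=1+C\sum_{t=bT}^{bT+T-1}(\|w(t)\|+v(t)),\qquad M=\max\{r,\|e\|,\nu\}.$$
In this proof, $C$ may depend on the search rule and on $H$. For large $C$,
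$$e/r\in\mathcal C^{\delta\nu/r},\qquad\|\xi(bT+T)-A^T\xi(bT)\|\le\Gamma\nu/2.$$

Suppose the first update in Step 1 is used. By convexity, the point $y_0+(r/M)(e/r-y_0)$ belongs to $\mathcal C^{2\delta}\cap2\mathbb B$, as does $y_0$. Lemma 1 gives $\|A^T(e-ry_0)\|\le\Gamma M/2$. Hence
$$\|e'\|\le\Gamma M.\tag{B2}$$
This holds even when $\|e\|>r$.

If the second update is used, then $\max\{\|e\|,\nu\}>r$, since otherwise $e/r\in\mathcal C^\delta\cap\mathbb B$. Also $\|e'\|\le aM$, for a constant $a$ independent of $H$.

Choose $H>1$ with $a^{p'}H^{p-p'}\le1/4$, and define
$$U=\begin{cases}r^p,&\|e\|\le r,\\4H^p\|e\|^{p'}r^{p-p'},&\|e\|>r.\end{cases}$$
Then $U\ge\max\{r,\|e\|\}^p$. If $M=\nu$, then $r'$ and $\|e'\|$ are at most $C\nu$, and $r'\ge1$, so $U'\le C\nu^{p'}$. If $M>\nu$, there are three cases.

- *First update, $\|e\|\le r$.* By (B2), $\|e'\|\le r'$. Thus $U'\le\Gamma^pU+1$.
- *First update, $\|e\|>r$.* Now $\|e'\|\le\Gamma\|e\|$ and $r'=\max\{1,\Gamma r\}$. Again $U'\le\Gamma^pU+1$.
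- *Second update.* Necessarily $\|e\|>r$. Thus $U'\le\max\{H^pr^p,\,a^{p'}H^{p-p'}U\}\le U/4$.

In all cases, $U'\le(\Gamma^p+1/4)U+C\nu^{p'}$. Conditioning at the start of the frame gives $EU'\le\frac12EU+C$, so $EU$ is bounded. Within a frame, $\|\xi(t)-\hat\xi(t)\|\le C(\|e\|+\nu)$. ∎

## Appendix III. The proof of the lower bounds

### A. Choice of a subspace

Let $(Z,k)$ attain $\beta\ge1$. We first arrange that $k$ does not split a group of equal eigenvalue moduli of $A^q|_{W_Z}$.

Suppose the group containing the $k$th modulus has indices $k_0+1,\dots,k_1$. On $k_0\le j\le k_1$, we have $\ln D_{Z,j}=c_0+c_1j$, with $c_0=0$ if $k_0=0$. By (A1) and Hölder's inequality, $\ln\rho(\Pi_{Z,j})$ is convex and nonincreasing in $1/j$. The logarithm of the term in (5) is therefore convex in $1/j$, and nonincreasing if $k_0=0$. Its maximum is attained at $k_1$ or at $k_0\ge1$.

Let $V\subseteq W_Z$ be the real spectral subspace for these $k$ eigenvalues. Then $A^qV=V$ and $\det(A^q|V)=D_{Z,k}$. Moreover,
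$$K_\mu A^tV=0\quad\text{for all }t\ge0\text{ with }(t\bmod q,\mu)\in Z.\tag{C1}$$

### B. The proof of Lemma 3 i)

Split $w(t)=w'(t)+w''(t)$ into independent Gaussians, where $w'(t)$ is isotropic with variance $\sigma^2>0$ on $A^{t+1}V$. Condition on $\mathcal G$ and $w''$. The unknown part $\xi'(t)$ of the state lies in $A^tV$. Let $\mathcal N_t$ be its entropy power in that subspace, given the data before time $t$.

Put $l_t=1$ if $(t\bmod q,m(t))\in Z$, and $l_t=\ell_{m(t)}$ otherwise. By (C1), the datum $o(t)$ lowers the entropy by at most $\ln l_t$. Thus (F3) gives
$$\mathcal N_{t+1}\ge\big(\det(A|A^tV)/l_t\big)^{2/k}\mathcal N_t+\sigma^2.$$
Iterating,
$$\mathcal N_{qJ}\ge\sigma^2\sum_{j=1}^JD_{Z,k}^{2(J-j)/k}\prod_{t=qj}^{qJ-1}l_t^{-2/k}.$$
By (A1), the $j$th summand has expectation at least $c\beta^{J-j}\ge c>0$. The mean square error is therefore unbounded. ∎

### C. The proof of Lemma 3 ii)

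We show that, with sufficient probability, the set of possible states stays wide in every direction of $V$. The exceptional intervals of $f_t$, which we call *windows*, are then rarely hit.

Split off from $w(0)$ an independent nondegenerate Gaussian component on $V$, and condition on all the other randomness. Count time from $t=1$ and divide it into blocks of length $L=qJ$. Over each block, the unknown part of the state is multiplied by $M=A^L|_V$.

*Step 1: favorable blocks.* Fix a mode $\mu$ that has positive probability at the start. Classify the paths from $\mu$ back to $\mu$ by their numbers of visits to each residue–mode pair. There are at most $(L+1)^{qh}$ classes, and $g_{Z,k}$ and $g$ are constant on each.

By (A1), some class has probability $p_0$ and value $g_0=g_{Z,k}$ with
$$p_0g_0^2\ge L^{-C}\beta^J.\tag{C2}$$
By (A2), $p_0g^2\le C\beta^J$, so $g\le L^Cg_0$ on this class. By (C1), $\Psi_0(V)\ge g_0^k$. Take $\kappa$ from Lemma 5 with $\varepsilon=g_0$. Every subspace $V'\subset V$ of codimension $j\ge1$ then satisfies
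$$\Psi_\kappa(V')/\Psi_0(V)\le(L^C/g_0)^j.\tag{C3}$$

Choose $\bar v$ so that $v(t)\le\bar v$ throughout a block with probability at least $1/2$. Call a block *favorable* if this happens and its path belongs to the chosen class.

*Step 2: one favorable block.* For a convex body $Q\subset V$ with John matrix $S$, put $\lambda(Q)=\Lambda(S^{-1})$. The inradius of $Q$ is at least $1/\lambda(Q)$. We ignore boundaries, which have zero volume.

**Claim.** There are $\alpha,\lambda_0>0$ with the following property. Suppose all points of $Q$ have produced the same past data, $\lambda(Q)\le\lambda_0$, and the next block is favorable. Then at least half of $Q$ is covered by disjoint convex bodies $Q'$, each producing constant data in the block, with
$$\lambda(MQ')\le\varrho\,\lambda(Q),\qquad\varrho=L^C/g_0.$$

To prove this, identify $V$ with $\mathbb R^k$. Write the John ellipsoid of $Q$ as $z+O\Sigma^{-1}\mathbb B$, with $\Sigma$ as in Lemma 6. In the coordinates $x=z+O\Sigma^{-1}y$, the body becomes $Y$, where $\mathbb B\subseteq Y\subseteq k\mathbb B$.

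At times with $\phi_\tau|_V=0$, the data reveal nothing new about $y$. At other times, the outcomes outside the windows form at most $\ell_{\mu_\tau}$ branches. The resulting decision tree has at most $\bar\ell^L$ leaves. Each leaf defines a convex *cell* in $Y$.

The centers of all windows in the tree define at most $L\bar\ell^L$ hyperplanes. In the coordinates $y$, a window has half-width at most $\bar v\lambda(Q)/\|\phi_\tau|_V\|$. For any given $\eta>0$, this is at most $\eta$ if $\lambda_0$ is small.

For an active $j$, let $V_j'$ be spanned by the last $k-j$ columns of $O$, and put
$$n_j=\prod_{\tau:\ \phi_\tau|_V\ne0,\ \|\phi_\tau|_{V_j'}\|\le\kappa}\ell_{\mu_\tau}.$$
A *$j$-fiber* is a section of $Y$ on which the last $k-j$ coordinates are constant.

If $\|\phi_\tau|_{V_j'}\|>\kappa$, Lemma 6 shows that the first $j$ coordinates of the unit normal at time $\tau$ have norm at most $\alpha\|\phi_\tau\|/\kappa$. Choose $\alpha$ so that this is at most $\eta/(2k)$. Consider a fiber containing a point farther than $2\eta$ from every hyperplane. At each such time $\tau$, the whole fiber follows one branch from any node. It therefore meets at most $n_j$ cells.

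Fix a small $c>0$ depending only on $n$, and discard the following points.

1. Points within $2\eta$ of a hyperplane. For small $\eta$, they have volume at most $c$.
2. Points in cells of volume below $c\bar\ell^{-L}$. They have volume at most $c$.
3. For each active $j$, the remaining points whose cell meets their $j$-fiber in $j$-volume below $c/n_j$. By Fubini's theorem, they have volume at most $c(2k)^k$.

For small $c$, at least half of $Y$ remains. Take a cell containing a remaining point, and let $R$ be its John matrix. Item 2 and $\|R\|\le k$ give $\|R^{-1}\|\le C_n\bar\ell^L$.

A section of $kR\mathbb B$ parallel to the first $j$ coordinates has volume at most $C_n/\omega_j(R^{-1}\pi_j^\top)$. Item 3 therefore gives
$$\omega_j(R^{-1}\pi_j^\top)\le C_nn_j\qquad\text{for active }j.$$
Jacobi's identity for complementary minors gives
$$\omega_j(\pi_jO^\top M^{-1})=\det(M|V_j')/\det(M|V).$$
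The product of these two quantities is at most $C_n\Psi_\kappa(V_j')/\Psi_0(V)$.

Let $Q'$ be this cell in the original coordinates. The inverse John matrix of $MQ'$ is $R^{-1}\Sigma O^\top M^{-1}$. Require also that $\alpha C_n\bar\ell^L\|M^{-1}\|\le1/g_0$. Lemma 6 and (C3) then prove the claim. The parameters are chosen in the order $c,\eta,\alpha,\lambda_0$. None depends on $Q$ or on the observer.

*Step 3: iteration.* Since $\beta>1$, (C2) allows us to fix $L$ with $p_0/\varrho^2>4$. In particular $\varrho<1$, so the claim can be iterated.

Start from a ball $Q_0\subset V$ so large that $\lambda(Q_0)\le\lambda_0$. The Gaussian density is bounded below on $Q_0$. The first $b$ blocks are favorable with probability at least $c'(p_0/2)^b$, for a constant $c'>0$.

On that event, at least a fraction $2^{-b}$ of $Q_0$ is covered by disjoint convex sets on which the estimate is constant. The image of each under $M^b$ has inradius at least $R_b=\varrho^{-b}/\lambda_0$. At most half of such an image lies within $R_b/2$ of any given point. Hence
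$$E\|\xi(1+bL)-\hat\xi(1+bL)\|^2\ge c''\Big(\frac{p_0}{4\varrho^2}\Big)^b\longrightarrow\infty.$$
This completes the proof. ∎
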